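# The rate of the policy iteration method for the optimal stopping of a non-reversible Markov chain

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We bound the error of Howard's policy iteration method, unmodified and started from immediate stopping, for stopping problems on a countable Markov chain which need not be reversible. Besides the usual conditions for the method, we assume that the potential operator $G$ acts on a weighted $\ell^2$ space which contains the initial error, and that its closed numerical range $W$ lies in the open right half-plane. Such a space exists whenever the initial error and the expected optimal stopping time are bounded.

We prove that the $\ell^2$ error decays at least like $\exp(-n/(CN))$, where $C$ is universal and $N$ is an explicit functional of $W$. Up to a constant factor, $N$ is at most the number of steps per digit that $W$ guarantees to a Krylov method for a *linear* system. For excessive weights and a sector condition with half-angle $\theta_0$, the number $N$ is at most of order $\|G\|^{\pi/(2\pi-2\theta_0)}$, and this exponent is best possible.

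As an application we treat non-constant random walks on $\mathbb Z^d$ with bounded steps, rewards in $[0,M]$ and costs at least $\delta$. The worst-case number of iterations needed to bring the uniform error below $M/4$ is of order $\sqrt{M/\delta}$ if the steps have mean zero, and of order $M/\delta$ otherwise.

## 1. Introduction

Let $\{X_n\}$ be a Markov chain with countable state space $S$ and transition matrix $P$. Stopping in state $i$ yields $r(i)$, and going on costs $c(i)$. The value function is

$$v(i):=\sup_T\ \mathbb E_i\Big[r(X_T)1_{\{T<\infty\}}-\sum_{n<T}c(X_n)\Big].$$

A discount factor $\gamma$ is modelled by sending the chain, with probability $1-\gamma$ at each step, to an absorbing state where $r=c=0$. All our stopping problems satisfy the following condition of van Hee [7].

**Condition I.** For all $i$ and all stopping times $T$, the variable $r(X_T)1_{\{T<\infty\}}$ is $\mathbb P_i$-integrable. Either $\sum_nP^n|c|<\infty$, or $r\ge0$ and $c\ge0$. An optimal stopping time exists.

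The *policy iteration method* [9] starts with $D_0:=\emptyset$. Given $D_n$, it computes the return $v_n$ of the rule that goes on exactly in $D_n$, and puts

$$D_{n+1}:=\{i\mid r(i)<-c(i)+Pv_n(i)\}.$$

We take two facts from [7] (properties 1.1 and 1.3, lemmas 1–3 and theorem 1 there).

**1.1.** We have $v=\max\{r,-c+Pv\}$. The first exit time $T^*$ from $D:=\{v>r\}$ is optimal.

**1.2.** We have $D_0\subset D_1\subset\dots\subset D$ and $r=v_0\le v_1\le\dots\le v$. On $D_n$ we have $v_n=-c+Pv_n$, and elsewhere $v_n=r$. The functions $v_n$, $v$, $P|v_n|$ and $P|v|$ are finite.

Van Hee proved convergence in this setting when $r\ge0$. For certain nearest-neighbour walks on $\mathbb Z$ with $0\le r\le M$ and $c\ge\delta$, he showed that each end of $D_n$ moves by at most one site per iteration, over a distance $O(M/\delta)$. Our question is what determines the number of iterations for a general chain.

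Two general bounds are known. Since the sets $D_n$ increase, the number of iterations is at most the number of states plus one [2], [4], [14], and this order is attained in one dimension [14]. The method is also at least as fast as successive approximation, which gives $O((1-\gamma)^{-1})$ iterations per digit under discounting [13].

For obstacle problems the method is the primal-dual active set strategy [8], whose iteration count is observed in [12] to double with each refinement of the mesh. Similar nested sets are accelerated in [10] for symmetric matrices, but the acceleration lies in the inner solver. For non-reversible chains we know of no earlier bound of smaller order than both general bounds.

To state our bound, let $S'\supset D$, let $Q$ be the restriction of $P$ to $S'$, and let $\nu>0$ be weights on $S'$. We write $\ell^2$ for the complex space $\ell^2(S',\nu)$.

**Condition II.** The matrix $Q$ is a bounded operator on $\ell^2$ with spectral radius less than one, and $v-r\in\ell^2$. For $G:=\sum_nQ^n=(I-Q)^{-1}$, the closure $W$ of $\{\langle Gf,f\rangle\mid\|f\|=1\}$ lies in the open right half-plane.

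Lemma 1 shows that this condition is mild. For a compact set $W$ in the open right half-plane put

$$a:=\min_W\operatorname{Re}z,\qquad b:=\max_W|z|,\qquad \theta(x):=\max\{|\arg z|\mid z\in W,\ |z|\ge x\}\quad(a\le x\le b),$$

and define

**1.3.** $\qquad\displaystyle \beta(x):=\frac{\pi}{2\pi-2\theta(x)},\qquad N=N(W):=\exp\int_a^b\beta(x)\,\frac{dx}{x}.$

The number $N$ is unchanged when $W$ is dilated. It lies between $\sqrt{b/a}$ and $b/a$, and the lower value is taken by reversible chains with their reversing weights.

Theorem 1 says that $O(N)$ iterations per digit suffice under conditions I and II. Corollary 1 compares this with Krylov methods, and theorem 2 gives the sharp exponent under a sector condition. Theorem 3 treats random walks in the uniform norm. All these results count iterations, each of which solves one linear system.

The proof starts from the observation that the errors are dominated by a decreasing sequence of potentials whose charges have disjoint supports. If those supports were successive shells in the graph of the chain, one could try polynomial approximation, as in the bound of Carne and Varopoulos [3], [17] (see [11] for centered non-reversible chains). But the supports may be interleaved in any way.

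We therefore give each charge its own phase, which produces a closed curve in $W$. The monotonicity of the potentials gives one-sided bounds on the Fourier coefficients of this curve. A kernel of Schwarz–Christoffel type, smoothed by Fejér's kernel so that the required signs hold, turns these bounds into decay.

## 2. Some preparations

**Lemma 1.** Call $\nu$ *excessive* if $\nu Q\le\nu$.

1) If $\nu$ is excessive, then $\|Q\|\le1$. If moreover the spectral radius of $Q$ is less than one, then $\operatorname{Re}z\ge\frac12$ on $W$.

2) Suppose that $v-r$ is bounded and that $\mathbb E_iT^*\le H$ for all $i$, where $H\ge1$. Take $S'=D$. Then summable excessive weights exist. For all such weights condition II holds, and $\|G\|\le10H$.

*Proof.* By the Cauchy–Schwarz inequality, $|Q^kf|^2\le Q^k1\cdot Q^k|f|^2$. Summing against $\nu$ gives $\|Q^k\|^2\le\sup Q^k1\le1$. For $g=f-Qf$ we have

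$$2\operatorname{Re}\langle f,g\rangle-\|g\|^2=\|f\|^2-\|Qf\|^2\ge0 .$$

Since $f=Gg$, this proves 1).

For 2), the weights $\sum_k\nu_0Q^k$ are summable and excessive if $\nu_0$ is positive and summable. With $k=\lceil4H\rceil$ we have $Q^k1(i)=\mathbb P_i[T^*>k]\le\frac14$. Hence $\|Q^k\|\le\frac12$ and $\|G\|\le2k\le10H$. □

For the iteration we define

$$e_n:=v-v_n,\qquad h_n:=-c+Pv_n-v_n,\qquad g_n:=h_n^+,\qquad A_n:=D_{n+1}\setminus D_n .$$

In particular, $g_0=(-c+Pr-r)^+$ is the gain from looking one step ahead.

**Lemma 2.** The support of $g_n$ is $A_n$, and $g_n\le e_n$. Furthermore

**2.1.** $\qquad(I-P)e_n\le g_n,\qquad (I-P)(v_{n+1}-v_n)\le g_n-g_{n+1}.$

*Proof.* On $D_n$ we have $h_n=0$. Outside $D_n$ we have $h_n=-c+Pv_n-r$, which is positive exactly on $A_n$ and is at most $v-r=e_n$.

On $D$, property 1.1 gives $(I-P)e_n=h_n$. Outside $D$ we have $e_n=0$, so $(I-P)e_n\le0$. This proves the first inequality.

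The left side of the second inequality equals $h_n-h_{n+1}$, so we must show that $h_{n+1}^-\le h_n^-$. On $D_{n+1}$ we have $h_{n+1}=0$. Elsewhere $v_{n+1}=v_n$, so $h_{n+1}=h_n+P(v_{n+1}-v_n)\ge h_n$. □

The next lemma constructs the kernel. The random variables in its proof are unrelated to the chain.

**Lemma 3.** Let $W$ be compact with $a=1$. There is a power series $\mu(w)=\sum_{j\ge0}\mu_jw^j$, with nonnegative summable coefficients, which has the following properties.

1) Put $K(w):=(1-w)\mu(w)$. For every continuous map $F$ from the unit circle to $W$,

$$\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm i\xi})\,\overline{K(e^{\mathrm i\xi})}\,d\xi\ \ge\ \frac12 .$$

2) For all integers $n\ge N$ we have $\sum_{j=0}^n\mu_j\le10^4\,nN/b$.

*Proof.* *Construction.* The function $\theta$ is nonincreasing and left-continuous. So there is a random variable $R$ with values in $[1,b]$ such that $\mathbb P[R\ge x]=2\theta(x)/\pi$ for $1<x\le b$. For these $x$ we have $\beta(x)(1+\mathbb P[R<x])=1$. Put $\varepsilon:=1/100$ and

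$$t(x):=\varepsilon\exp\Big(-\int_1^x\beta(y)\frac{dy}y\Big),\qquad Z:=t(R),\qquad k(y):=\exp\mathbb E\log\min\{1,y/Z\}.$$

Then $\varepsilon/N\le Z\le\varepsilon$. The function $k$ is nondecreasing and at most one, and $k(y)/y$ is nonincreasing. Fubini's theorem gives

$$\log k(t(x))=-\int_1^x\mathbb P[R<y]\,\beta(y)\frac{dy}y ,$$

and therefore

**2.2.** $\qquad x\,t(x)\,k(t(x))=\varepsilon\qquad(1\le x\le b).$

Let $V$ be independent of $R$, with density $1-|y|$ on $[-1,1]$, and let $U:=ZV$. The numbers

$$q_j:=\mathbb Ee^{\mathrm ijU}=\mathbb E\Big(\frac{\sin(jZ/2)}{jZ/2}\Big)^2$$

are nonnegative and $O(j^{-2})$. Define

$$\mu(w):=\exp\sum_{j\ge1}\frac{q_j}jw^j=\exp\big(-\mathbb E\log(1-we^{\mathrm iU})\big).$$

The coefficients of $\mu$ are nonnegative and summable. The second expression is valid on the closed unit disc, because $U$ has a bounded density.

*The argument of $K$.* The argument of $1-e^{\mathrm i\eta}$ is $(\eta-\pi)/2$ for $0<\eta<2\pi$, and $(\eta+\pi)/2$ for $-2\pi<\eta<0$. Since $U$ is symmetric, $\arg K(e^{\mathrm i\xi})=-\pi\,\mathbb P[U<-\xi]$ for $0<\xi\le\pi$. Using conjugation for negative $\xi$, we obtain

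**2.3.** $\qquad|\arg K(e^{\mathrm i\xi})|\le\frac\pi2\,\mathbb P[Z>|\xi|]\qquad(0<|\xi|\le\pi).$

*The modulus of $K$.* For $\xi,\sigma>0$ we have

$$\mathbb E\log|\xi+\sigma V|\ge\log\max\{\xi,\sigma\}-2-\log2 .$$

Indeed, if $\xi\ge2\sigma$ then $|\xi+\sigma V|\ge\xi/2$. If $\xi<2\sigma$, we use that the density of $V$ is at most one, so that $\mathbb E\log|\xi/\sigma+V|\ge\int_{-1}^1\log|y|\,dy=-2$. Since $|\eta|/3\le|1-e^{\mathrm i\eta}|\le|\eta|$ for $|\eta|\le\pi+1$, it follows that

**2.4.** $\qquad|K(e^{\mathrm i\xi})|\le6e^2k(|\xi|)\le45\,k(|\xi|)\qquad(0<|\xi|\le\pi).$

*Proof of 1).* For $\varepsilon\le|\xi|\le\pi$, the number $K(e^{\mathrm i\xi})$ is real and positive by 2.3. Hence $\operatorname{Re}(z\bar K)\ge K$ for $z\in W$. The mean of $K$ over the circle is $K(0)=1$. By 2.4, this range of $\xi$ therefore contributes at least $1-45\varepsilon/\pi$.

Now let $0<|\xi|<\varepsilon$ and $z\in W$. By 2.3,

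$$|\arg(z\bar K)|\le\frac\pi2\big(\mathbb P[R\ge|z|]+\mathbb P[Z>|\xi|]\big)\le\frac\pi2+\frac\pi2\,\mathbb P[R\ge|z|,\ Z>|\xi|].$$

Since $\cos(\frac\pi2+y)\ge-y$ for $y\ge0$, we get

$$\operatorname{Re}(z\bar K)\ge-\frac\pi2|K|\,|z|\,\mathbb P[R\ge|z|,\ Z>|\xi|]\ge-\frac{45\pi}2\,k(|\xi|)\,\mathbb E[R;\ Z>|\xi|].$$

By 2.2, this range of $\xi$ contributes at least

$$-\frac{45}2\,\mathbb E\Big[R\int_0^Zk(\xi)\,d\xi\Big]\ge-\frac{45}2\,\mathbb E[RZk(Z)]=-\frac{45}2\varepsilon .$$

The sum of the two contributions exceeds $\frac12$.

*Proof of 2).* Put $\rho:=1-\frac1{2n}$, so that $\rho^n\ge\frac12$. From $|1-\rho e^{\mathrm iU}|^2=(1-\rho)^2+\rho|1-e^{\mathrm iU}|^2$ we get

$$|1-\rho e^{\mathrm iU}|\ge\tfrac15|V|\max\{1-\rho,Z\}.$$

As $\mathbb E\log|V|=-\frac32$, this gives $\mu(\rho)\le23\,k(1-\rho)/(1-\rho)$. Hence, for $n\ge N$,

$$\sum_{j=0}^n\mu_j\le2\mu(\rho)\le92\,n\,k(1/N)\le\frac{92\,n}{\varepsilon}\,k(\varepsilon/N).$$

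Finally $t(b)=\varepsilon/N$, so 2.2 gives $k(\varepsilon/N)=N/b$. □

Let $G$ be a bounded operator on $\ell^2$ with nonnegative matrix entries. We call a finite or infinite sequence $g_0,g_1,\dots$ in $\ell^2$ *descending* if its members are nonnegative, their supports are pairwise disjoint, and $Gg_0\ge Gg_1\ge\cdots$.

**Lemma 4.** Suppose that the closed numerical range $W$ of $G$ lies in the open right half-plane. With $C_0:=10^6$, every descending sequence satisfies

$$\|Gg_n\|\le2\exp\Big(-\frac n{C_0N}\Big)\|Gg_0\| .$$

*Proof.* Write $u_k:=Gg_k$ and fix $n\ge N$. For $|w|=1$ define

$$f_w:=\sum_{k=0}^n(k+1)w^{-k}g_k,\qquad f:=f_1,\qquad F(w):=\langle Gf_w,f_w\rangle=\sum_{j=-n}^nF_jw^j .$$

The supports are disjoint, so $\|f_w\|=\|f\|$. Hence $F$ takes its values in $\|f\|^2W$. For $j\ge0$,

$$F_j=\sum_{k=j}^n(k+1)(k+1-j)\langle u_{k-j},g_k\rangle .$$

The $u_k$ decrease, so $(m+1)u_m-m\,u_{m-1}\le u_m\le u_0$ for $m\ge1$. Consequently

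**2.5.** $\qquad F_j-F_{j+1}\le\langle u_0,f\rangle\le\|u_0\|\,\|f\|\qquad(0\le j\le n),$

where $F_{n+1}:=0$. We apply lemma 3 to $W/a$. By Parseval's identity and 2.5,

$$\frac a2\|f\|^2\le\operatorname{Re}\frac1{2\pi}\int_{-\pi}^\pi F\bar K\,d\xi=\sum_{j=0}^n\mu_j(F_j-F_{j+1})\le10^4\,\frac{nNa}{b}\,\|u_0\|\,\|f\| .$$

Thus $b\|f\|\le2\cdot10^4nN\|u_0\|$.

On the other hand, $Gf=\sum_k(k+1)u_k\ge\frac12n^2u_n$. The norm of an operator is at most twice its numerical radius, so $\|G\|\le2b$. Therefore

$$\|u_n\|\le\frac{4b\|f\|}{n^2}\le8\cdot10^4\,\frac Nn\,\|u_0\| .$$

Every tail of a descending sequence is descending. Hence the nonincreasing sequence $\|u_n\|$ is at least halved every $\lceil16\cdot10^4N\rceil$ steps, which proves the lemma. □

## 3. The rate of the policy iteration method

**Theorem 1.** Assume conditions I and II, and let $N$ be given by 1.3. Then, for all $n\ge0$,

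$$\|v-v_n\|\le2\exp\Big(-\frac n{C_0N}\Big)\,\big\|G(-c+Pr-r)^+\big\| .$$

*Proof.* The functions $e_n$, $g_n$ and $v_{n+1}-v_n$ lie between $0$ and $v-r$. So they vanish outside $S'$ and belong to $\ell^2$. On $S'$ we may therefore replace $P$ by $Q$ in 2.1 and apply the nonnegative operator $G$. This gives

$$e_n\le Gg_n,\qquad 0\le v_{n+1}-v_n\le Gg_n-Gg_{n+1}.$$

The supports $A_n$ are disjoint, so $g_0,g_1,\dots$ is descending. Lemma 4 finishes the proof. □

The iteration does not depend on $S'$ or $\nu$, so these may be chosen freely within condition II. We have not tried to optimize $C_0$.

We now compare theorem 1 with the solution of a linear system $(I-Q)u=f$. Let $\Lambda$ be the value at $0$ of the Green function of $\mathbb C\setminus W$ with pole at infinity. Then $e^{-\Lambda}$ is the asymptotic convergence factor on $\{1/z\mid z\in W\}$ of polynomials $p$ with $p(0)=1$; see [6]. By [5], $\|p(I-Q)\|$ is at most a universal constant times the maximum of $|p|$ on that set.

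So $e^{-\Lambda}$ is the rate that $W$ guarantees to a Krylov method such as GMRES. (The corresponding bound for the numerical range of $I-Q$ itself is in [1].) Policy iteration achieves a fixed fraction of this exponential rate on the nonlinear problem.

**Corollary 1.** Assume conditions I and II. For a universal constant $C$ we have $N\le C\max\{1,1/\Lambda\}$. Hence

$$\|v-v_n\|\le2\exp\Big(-\frac{n\min\{1,\Lambda\}}{CC_0}\Big)\|Gg_0\| .$$

*Proof.* The set $W$ is convex and symmetric in the real axis, so $a\in W$. Since $|\langle Gf,f\rangle|\le\langle G|f|,|f|\rangle$, also $b\in W$. If $b<4a$, then $N\le4$.

Otherwise $[b/4,b]\subset W$, so the Green function is bounded by a universal constant on $|z|\le b$. Hence $\Lambda\le C\omega$, where $\omega$ is the harmonic measure at $0$ of the circle $|z|=b$ in $\{|z|<b\}\setminus W$. For $a\le x\le b$ the circle $|z|=x$ meets $W$. Let $x\Theta(x)$ be the length of its longest arc outside $W$. Tsuji's inequality [16, theorem III.67] gives

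$$\omega\le C\exp\Big(-\pi\int_a^{b/2}\frac{dx}{x\Theta(x)}\Big).$$

Choose $z\in W$ with $|z|\ge x$ and $\arg z=\theta(x)$. The segment from $a$ to $z$ lies in $W$. It meets the circle $|z|=x$ in a point whose argument is at least $\theta(x)-\arcsin(a/x)$. By symmetry,

$$\Theta(x)\le2\pi-2\theta(x)+2\arcsin(a/x).$$

Thus $\pi/\Theta(x)\ge\beta(x)-Ca/x$. Integrating gives $\omega\le C/N$, and so $N\le C/\Lambda$. □

**Theorem 2.** Let $0\le\theta_0\le\pi/2$ and $\beta_0:=\pi/(2\pi-2\theta_0)$.

1) Assume conditions I and II with excessive weights, and assume the sector condition

**3.1.** $\qquad|\arg\langle(I-Q)f,f\rangle|\le\theta_0\qquad(f\ne0).$

Then

$$\|v-v_n\|\le2\exp\Big(-\frac{n}{C_0(2\|G\|)^{\beta_0}}\Big)\|Gg_0\| .$$

2) For each $\gamma\in(\frac34,1)$ there is a discounted stopping problem on $\mathbb Z$ which satisfies these assumptions with $\nu\equiv1$ and $\|G\|\le(1-\gamma)^{-1}$, and for which

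$$\|v-v_n\|\ge\big(1-(4(1-\gamma))^{\beta_0}\big)^{n+1}\qquad(n\ge0).$$

So the exponent $\beta_0$ in 1) cannot be lowered for any $\theta_0$.

*Proof.* If $g=(I-Q)f$, then $\langle Gg,g\rangle$ is the conjugate of $\langle(I-Q)f,f\rangle$. Hence $\theta(x)\le\theta_0$. By lemma 1 we have $a\ge\frac12$, and clearly $b\le\|G\|$. So $N\le(2\|G\|)^{\beta_0}$, and 1) follows from theorem 1.

For 2), put $\alpha:=1/\beta_0\in[1,2]$. We use the familiar random walk whose steps have generating function

$$\varphi(w):=1+\frac{(1-w)^\alpha}{\alpha w}.$$

By the binomial series, its coefficients are nonnegative and sum to one, and the only negative step is $-1$. On the unit circle,

$$1-\varphi(w)=\alpha^{-1}\,\overline{(1-w)}\,(1-w)^{\alpha-1}.$$

The argument of this number is at most $(2-\alpha)\pi/2=\theta_0$ in absolute value. Discount the walk by $\gamma$ and take $S'=\mathbb Z$. Plancherel's theorem gives 3.1 and $\|G\|\le(1-\gamma)^{-1}$.

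Let $r:=1_{\{0\}}$ and $c:=0$. It is optimal to stop at the first visit to $0$, and $v\le Gr\in\ell^2$. So conditions I and II hold. For $i\ge0$ we have $v(i)=\rho^i$, where $\rho\in(0,1)$ solves $\gamma\varphi(\rho)=1$. This equation gives

$$(1-\rho)^\alpha=\alpha\rho(1-\gamma)/\gamma\le4(1-\gamma).$$

The walk moves down by at most one site per step. By induction, $i\notin D_n$ and $v_n(i)=0$ for all $i>n$. Hence $\|v-v_n\|\ge\rho^{n+1}$. □

**Example.** Let a chain with transition matrix $P_0$ and invariant measure $\nu$ be discounted by $\gamma$, and let $v-r\in\ell^2$. Suppose that the flow $\nu(i)P_0(i,j)$ is a nonnegative combination of directed cycles of length at most $m$, where $m\ge2$. A cycle of length $k$ contributes a normal form with eigenvalues $1-e^{2\pi\mathrm ij/k}$. So 3.1 holds with $\theta_0=\pi/2-\pi/m$, and $O((1-\gamma)^{-m/(m+2)})$ iterations per digit suffice.

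**Corollary 2.** Let $B$ be a finite real matrix with nonpositive off-diagonal entries and positive definite symmetric part. Let $x$ solve $\min\{x,Bx-q\}=0$, and let $x_n$ be the iterates of Howard's method (the method of [4]) started at $x_0=0$. Then, in the Euclidean norm,

$$\|x-x_n\|\le2\exp\Big(-\frac n{C_0N}\Big)\|B^{-1}q^+\|,$$

where $N$ belongs to the numerical range of $B^{-1}$.

*Proof.* The matrix $B$ is a nonsingular M-matrix, so $y:=B^{-1}1>0$. Put $Y:=\operatorname{diag}y$ and $\lambda:=\max_iB_{ii}$. Then $Q:=I-\lambda^{-1}Y^{-1}BY$ is nonnegative, with row sums less than one. Send the missing mass to an absorbing state, and take $r:=0$, $c:=-\lambda^{-1}Y^{-1}q$ and $\nu:=y^2$.

Then $x=Yv$ and $x_n=Yv_n$. The map $Y$ is an isometry from $\ell^2$ onto Euclidean space, and it carries $G$ into $\lambda B^{-1}$. Now apply theorem 1. □

## 4. An application

We return to the reward and cost bounds of [7], for arbitrary random walks on $\mathbb Z^d$ with bounded steps. We impose no structure on the go-ahead set. We measure the error in the uniform norm, without losing a factor for the number of states.

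Let $P$ be the transition matrix of a random walk on $\mathbb Z^d$ with finitely many possible steps, not all zero. In this section $C$ and $C'$ denote constants which depend only on the step distribution, unless we say otherwise.

In lemmas 5 and 6 the steps have mean zero. The walk stays in one coset of the group generated by its steps, and this group is isomorphic to some $\mathbb Z^{d'}$. In those two lemmas we may therefore assume that the steps generate $\mathbb Z^d$. The covariance matrix is then nonsingular, and the characteristic function $\phi$ satisfies

**4.1.** $\qquad1-\operatorname{Re}\phi(\xi)\ge|\xi|^2/C,\qquad|\operatorname{Im}\phi(\xi)|\le C|\xi|^3\qquad(\xi\in[-\pi,\pi]^d).$

We also use the standard bound (see [15, section 7], applied to the symmetrized walk)

**4.2.** $\qquad\sum_jP^s(0,j)^2\le Cs^{-d/2}\qquad(s\ge1).$

**Lemma 5.** Let the steps have mean zero. Let $s\ge2$ and $\gamma:=1-1/s$, and consider $G:=(I-\gamma P)^{-1}$ on $\ell^2(\mathbb Z^d)$. Then $N\le C\sqrt s$.

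*Proof.* Write $1-\gamma\phi(\xi)=x+\mathrm iy$. By 4.1 we have $y^2\le Cx^3$. The Fourier multiplier $z=1/(x+\mathrm iy)$ of $G$ therefore satisfies

$$\frac{(\operatorname{Im}z)^2}{\operatorname{Re}z}=\frac{y^2}{x(x^2+y^2)}\le C .$$

The region $(\operatorname{Im}z)^2\le C\operatorname{Re}z$ is closed and convex, so it contains $W$. Hence $\theta(x)\le Cx^{-1/2}$ and $\beta(x)\le\frac12+Cx^{-1/2}$. Since $a\ge\frac12$ and $b\le s$, the assertion follows from 1.3. □

We say that the chain *tours* the sets $B_1,\dots,B_n$ during a time interval if that interval contains times $t_1<\dots<t_n$ with $X_{t_k}\in B_k$ for all $k$.

**Lemma 6.** Let the steps have mean zero. For all pairwise disjoint sets $B_1,\dots,B_n$, all $i$ and all $t\ge1$,

$$\mathbb P_i\big[\text{the walk tours }B_1,\dots,B_n\text{ during }[0,t]\big]\le C\sqrt t/n .$$

*Proof.* We may take $i=0$. We first show that, for integers $s\ge2$,

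**4.3.** $\qquad\mathbb P_0\big[\text{the walk tours }B_1,\dots,B_n\text{ during }[s,2s]\big]\le Cs/n^2 .$

We may assume $n\ge\sqrt s$. Let $\gamma$ and $G$ be as in lemma 5, and put

$$u:=s^{-1}G1_{\{|j|\le C'n\}} .$$

Then $\|u\|\le Cn^{d/2}$. Moreover $u(j)=\mathbb P_j[|X_\zeta|\le C'n]$, where $\zeta$ is an independent geometric time with mean $s-1$. If $C'$ is large enough, Chebyshev's inequality gives $u(j)\ge\frac12$ for $|j|\le n$.

For a set $B$ with entrance time $\sigma\ge0$, define

$$\Pi_Bf(j):=\mathbb E_j[\gamma^\sigma f(X_\sigma);\ \sigma<\infty].$$

Suppose that $f=G\psi$ with $0\le\psi\in\ell^2$. Then $0\le\Pi_Bf\le f$. The function $(I-\gamma P)\Pi_Bf$ vanishes outside $B$, and on $B$ it is at least $f-\gamma Pf\ge0$. So $\Pi_Bf$ is the potential of a nonnegative element of $\ell^2$ supported in $B$.

It follows that $\Pi_{B_n}u,\ \Pi_{B_{n-1}}\Pi_{B_n}u,\ \dots$ are the potentials of a descending sequence. By lemmas 4 and 5, the last of them, $\tilde u:=\Pi_{B_1}\cdots\Pi_{B_n}u$, satisfies

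$$\|\tilde u\|\le Cn^{d/2}\exp\big(-n/(C\sqrt s)\big).$$

By the strong Markov property, $\tilde u(j)=\mathbb E_j[\gamma^\tau u(X_\tau);\ \tau<\infty]$, where $\tau$ is the first time at which a tour is complete. Also $\gamma^s\ge\frac14$. The probability in 4.3 is therefore at most

$$\mathbb P_0\Big[\max_{k\le2s}|X_k|>n\Big]+8\,\mathbb E_0\tilde u(X_s)\le\frac{Cs}{n^2}+C\Big(\frac n{\sqrt s}\Big)^{d/2}\exp\Big(-\frac n{C\sqrt s}\Big).$$

Here we used Doob's inequality for the first term, and 4.2 with the Cauchy–Schwarz inequality for the second. This proves 4.3.

Now let $\tau_1$ be the entrance time of $B_1$, and let $\tau_{k+1}$ be the first visit to $B_{k+1}$ after $\tau_k$. Let $L_s$ be the number of indices $k\le n$ with $\tau_k\in[s,2s]$. For $m\ge1$ merge the sets periodically:

$$B'_j:=\bigcup_{k\equiv j\ (\mathrm{mod}\ m)}B_k\qquad(j=1,\dots,m).$$

These sets are pairwise disjoint. The indices counted by $L_s$ are consecutive. So if $L_s\ge2m$, the walk tours $B'_1,\dots,B'_m$ during $[s,2s]$. By 4.3 we have $\mathbb P_0[L_s\ge2m]\le Cs/m^2$, and hence $\mathbb E_0L_s\le C\sqrt s$.

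Summing over $s=2,4,8,\dots$ up to $t$, we find that the expected number of indices $k$ with $\tau_k\le t$ is at most $C\sqrt t$. Markov's inequality completes the proof. □

**Theorem 3.** Let $0\le r\le M$ and $c\ge\delta>0$, and suppose $H:=M/\delta\ge1$.

1) If the steps have mean zero, then

$$\sup_i\,(v(i)-v_n(i))\le2M\exp\Big(-\frac n{C\sqrt H}\Big).$$

The same bound holds for every chain on $\mathbb Z^d$ whose transition matrix $P'$ satisfies $|P'(i,j)-P(i,j)|\le\lambda H^{-1/2}P(i,j)$ for all $i,j$. In that case $C$ also depends on $\lambda$.

2) For an arbitrary mean, the bound holds with $H$ in place of $\sqrt H$.

3) Both orders are attained. There are constants $\kappa>0$ and $H_0$, depending only on the step distribution, with the following property. For $H\ge H_0$, some admissible $r$ and $c$ give $\sup_i(v(i)-v_n(i))\ge M/4$ for all $n\le\kappa\sqrt H$ if the mean is zero, and for all $n\le\kappa H$ otherwise.

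*Proof.* Condition I holds, since an optimal stopping time exists when $r$ is bounded and $\inf c>0$ [7, property 1.4]. From $0\le v(i)\le M-\delta\,\mathbb E_iT^*$ we get $\mathbb E_iT^*\le H$ and $0\le e_n\le M$.

By lemma 2 we have $e_n\le Pe_n$ outside $A_n$. Also $e_n=0$ outside $D$. Let $\sigma$ be the entrance time of $A_n$. Optional stopping at $\min\{\sigma,T^*\}$ gives

$$e_n(i)\le\mathbb E_i[e_n(X_\sigma);\ \sigma<T^*].$$

We iterate this inequality, using $e_n\le e_{n-1}$ and the strong Markov property. The result is

**4.4.** $\qquad e_{m+n}(i)\le\sup e_m\cdot\mathbb P_i\big[\text{the chain tours }A_{m+n},\dots,A_{m+1}\text{ during }[0,T^*)\big].$

This derivation is valid for any transition matrix. The tour requires $T^*\ge n$, so its probability is at most $H/n$. This proves 2).

For 1), put $t:=\lceil4H\rceil$. By lemma 6, the probability in 4.4 is at most $\frac14+C\sqrt t/n$. So the uniform error is at least halved every $\lceil C'\sqrt H\rceil$ iterations.

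For the perturbed chain, the likelihood ratio of its first $t$ steps with respect to the walk has second moment at most $(1+\lambda^2/H)^t\le e^{5\lambda^2}$. By the Cauchy–Schwarz inequality, the probability in 4.4 is then at most

$$\tfrac14+\big(Ce^{5\lambda^2}\sqrt t/n\big)^{1/2},$$

and the same conclusion follows.

For 3), we relabel the coordinates so that the first coordinate of a step is not identically zero, and has positive mean if the mean is not zero. Let $\ell$ be an integer bound for the step sizes. Take

$$r:=M1_{\{i_1\ge0\}},\qquad c:=\delta .$$

By induction, $D_n\subset\{-\ell n\le i_1<0\}$. So $v_n(i)=0$ at a point $i$ with $i_1=-\ell n-1$. Stopping at the fixed time $t:=\lfloor H/8\rfloor$ shows that

$$v(i)\ge M\,\mathbb P_0[(X_t)_1>\ell n]-M/8 .$$

For small $\kappa$ and large $H$, this probability is at least $\frac38$ throughout the stated range of $n$. This follows from the central limit theorem if the mean is zero, and from the law of large numbers otherwise. □

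## Literature

[1] BECKERMANN, B.; Image numérique, GMRES et polynômes de Faber. C. R. Math. Acad. Sci. Paris 340 (2005).

[2] BOKANOWSKI, O., MAROSO, S., ZIDANI, H.; Some convergence results for Howard's algorithm. SIAM J. Numer. Anal. 47 (2009).

[3] CARNE, T.K.; A transmutation formula for Markov chains. Bull. Sci. Math. 109 (1985).

[4] CHANDRASEKARAN, R.; A special case of the complementary pivot problem. Opsearch 7 (1970).

[5] CROUZEIX, M.; Numerical range and functional calculus in Hilbert space. J. Funct. Anal. 244 (2007).

[6] DRISCOLL, T.A., TOH, K.-C., TREFETHEN, L.N.; From potential theory to matrix iterations in six steps. SIAM Review 40 (1998).

[7] VAN HEE, K.M.; The policy iteration method for the optimal stopping of a Markov chain with an application.

[8] HINTERMÜLLER, M., ITO, K., KUNISCH, K.; The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. 13 (2002).

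[9] HOWARD, R.A.; Dynamic programming and Markov processes. Technology Press (1960).

[10] MARTÍNEZ-RUBIO, D., WIRTH, E., POKUTTA, S.; Accelerated and sparse algorithms for approximate personalized PageRank and beyond. arXiv:2303.12875 (2023).

[11] MATHIEU, P.; Carne–Varopoulos bounds for centered random walks. Ann. Probab. 34 (2006).

[12] PAPADOPOULOS, I.P.A., HINTERMÜLLER, M.; Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

[13] PUTERMAN, M.L.; Markov decision processes. Wiley (1994).

[14] REISINGER, C., WITTE, J.H.; On the use of policy iteration as an easy way of pricing American options. SIAM J. Financial Math. 3 (2012).

[15] SPITZER, F.; Principles of random walk. Second edition, Springer (1976).

[16] TSUJI, M.; Potential theory in modern function theory. Maruzen (1959).

[17] VAROPOULOS, N.Th.; Long range estimates for Markov chains. Bull. Sci. Math. 109 (1985).
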